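# A ONE-ESTIMATE PROOF OF THE D-CODE CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordinary differential equations (ODEs) can be fitted to noisy trajectories without differentiating the data, by integrating against testing functions. Qian et al. (2022) justify their D-CODE objective by proving that it converges to the squared distance between the candidate ODE and the true one. However, their proof takes limits term by term and passes through an intermediate claim that the theorem does not need: that the candidate function, evaluated along the estimated trajectories, converges in $L^2$. In this work, we prove the full theorem from one identity, one pointwise estimate and Parseval's identity. The argument takes a few lines. It also applies where the intermediate claim is false, for example to the Lorenz system.

## 1 INTRODUCTION

An ODE relates the state $\boldsymbol{x}(t)$ of a system to its time derivative. Data usually record only the state, so a candidate equation cannot be checked directly. D-CODE (Qian et al., 2022) scores a candidate by moving the derivative onto known testing functions. Its main theorem says that, with increasingly accurate trajectories and increasingly many testing functions, this score tends to the squared error of the candidate.

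The published proof is elementary. However, it establishes four separate convergence statements about the estimated trajectories and combines them in a fifth before it uses the ODE.

In this work, we use the ODE first. Subtracting the equation satisfied by the true trajectory leaves one integral, whose integrand is bounded by a constant times the trajectory error. That bound replaces all five statements. The complete proof is in Appendix A.1.

The gain is modest, because the original is already short. We keep its two classical ingredients, integration by parts and Parseval's identity, and we show that the theorem itself implies both.

## 2 BACKGROUND AND PROBLEM SETTING

Fix $T>0$, $J\in\mathbb{N}^+$ and $j\in\{1,\dots,J\}$. We write $|\cdot|$ for the Euclidean norm, $\|\boldsymbol{u}\|_p=(\int_0^T|\boldsymbol{u}|^p\,dt)^{1/p}$, and $\langle u,v\rangle=\int_0^T uv\,dt$. The true trajectory $\boldsymbol{x}:[0,T]\to\mathbb{R}^J$ and the true function $f^*:\mathbb{R}^J\to\mathbb{R}$ satisfy

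$$\dot{x}_j(t)=f^*(\boldsymbol{x}(t)),\qquad t\in[0,T]. \tag{1}$$

**Variational formulation.** The following quantities are those of Qian et al. (2022).

**Definition 1.** For a candidate $f:\mathbb{R}^J\to\mathbb{R}$, a trajectory $\boldsymbol{y}$ and a testing function $g\in\mathcal{C}^1[0,T]$, put

$$C_j(f,\boldsymbol{y},g)=\int_0^T\big[f(\boldsymbol{y})\,g+y_j\,\dot g\big]\,dt,\qquad d_{\boldsymbol{x}}(f,f^*)=\|(f-f^*)\circ\boldsymbol{x}\|_2 .$$

**Hilbert bases.** A Hilbert basis of $L^2[0,T]$ is an orthonormal sequence $(g_s)$ with dense span. It satisfies Parseval's identity, $\sum_s\langle r,g_s\rangle^2=\|r\|_2^2$ for all $r\in L^2[0,T]$. We recall the short proof in Appendix A.1.

## 3 RELATED WORK

Table 1: The steps of the two proofs. Equation numbers in the middle column refer to Appendix A.3 of Qian et al. (2022).

| Step | Qian et al. (2022) | This work |
|---|---|---|
| $L^2$ convergence of the coordinates of the estimates $\widehat{\boldsymbol{x}}_k$ | Eq. 22 | Not used |
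| $L^2$ convergence of $f\circ\widehat{\boldsymbol{x}}_k$ | Eq. 24 | Not used |
| Limit of $C_j$ | Eqs. 23, 25, 26 | One estimate |
| Integration by parts | Used | Used |
| Parseval's identity | Used | Used |

### 3.1 Variational estimation of differential equations

Brunel et al. (2014) estimate ODE parameters by minimizing a sum of squared variational residuals. They already interpret these residuals as Fourier coefficients of the pointwise residual, and that interpretation underlies both proofs in Table 1. Messenger & Bortz (2021) use variational residuals for sparse regression. Kacprzyk et al. (2023) extend the D-CODE approach to partial differential equations.

### 3.2 Convergence of variational objectives

**The original proof** of Qian et al. (2022) is the closest work, and it is the only earlier proof of this exact theorem that we know. We take the final Parseval step from it.

**Projection analysis** treats the number of testing functions as a truncation level. Russo & Laiu (2022, Lemma 3.13) show in this way that the truncated objective converges to the squared $L^2$ residual. Their lemma concerns polynomial candidates and the exact trajectory, so it has no limit over estimated trajectories.

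**Error equations**, obtained by subtracting the weak equation of the exact solution, are a standard device in Galerkin analysis (see Strang & Fix, 1973). We apply this device to the D-CODE functional.

## 4 METHOD

### 4.1 The argument

The proof has a *subtraction* step and an *estimation* step. Let $r=(f-f^*)\circ\boldsymbol{x}$.

**Subtraction.** By Equation 1, the function $f^*(\boldsymbol{x})g+x_j\dot g$ is the derivative of $x_jg$. Its integral is therefore zero when $g$ vanishes at both endpoints. Subtracting it expresses $C_j(f,\widehat{\boldsymbol{x}}_k,g)-\langle r,g\rangle$ as a single integral.

**Estimation.** At each time $t$, the integrand is at most a constant times $|\widehat{\boldsymbol{x}}_k(t)-\boldsymbol{x}(t)|$. So the numbers $C_j(f,\widehat{\boldsymbol{x}}_k,g_s)$ tend to the Fourier coefficients of $r$, whose squares sum to $d_{\boldsymbol{x}}(f,f^*)^2$.

### 4.2 Theoretical results

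**Convergence to distance.** We state the theorem with its original hypotheses.

**Theorem 1** (Qian et al., 2022). *Let $f^*:\mathbb{R}^J\to\mathbb{R}$ be continuous and let $f:\mathbb{R}^J\to\mathbb{R}$ be Lipschitz. Let $\boldsymbol{x},\widehat{\boldsymbol{x}}_1,\widehat{\boldsymbol{x}}_2,\ldots:[0,T]\to\mathbb{R}^J$ be continuously differentiable, with $\boldsymbol{x}$ satisfying Equation 1 and $\|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}\|_2\to0$. Let $(g_s)$ be a Hilbert basis of $L^2[0,T]$ whose members lie in $\mathcal{C}^1[0,T]$ and vanish at $0$ and $T$. Then*

$$\lim_{S\to\infty}\lim_{k\to\infty}\sum_{s=1}^S C_j(f,\widehat{\boldsymbol{x}}_k,g_s)^2=d_{\boldsymbol{x}}(f,f^*)^2. \tag{2}$$

The proof is given in Appendix A.1.

**Weaker hypotheses.** Our argument never squares $f(\widehat{\boldsymbol{x}}_k)-f(\boldsymbol{x})$. As a result it gives more (Appendix A.2).

**Corollary 1.** *Let $f^*$, $\boldsymbol{x}$ and $(g_s)$ be as in Theorem 1. With no smoothness assumption on $\widehat{\boldsymbol{x}}_k$, Equation 2 holds in each of the following cases:*

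*(a) $f$ is Lipschitz and $\widehat{\boldsymbol{x}}_k\to\boldsymbol{x}$ in $L^1$;*

*(b) $f$ is a polynomial of degree at most $p\in\mathbb{N}^+$ and $\widehat{\boldsymbol{x}}_k\to\boldsymbol{x}$ in $L^p$.*

**The remaining ingredients.** The two classical facts that we keep can be read off from Equation 2. Any proof of the theorem therefore also establishes them in the following form (Appendix A.3).

**Proposition 1.** *Let $(g_s)$ be any orthonormal sequence in $L^2[0,T]$ with $g_s\in\mathcal{C}^1[0,T]$. Suppose that Equation 2 holds for all $J,j,f,f^*,\boldsymbol{x},(\widehat{\boldsymbol{x}}_k)$ allowed in Theorem 1. Then*

*(i) $\langle\dot u,g_s\rangle=-\langle u,\dot g_s\rangle$ for every $u\in\mathcal{C}^2[0,T]$ and every $s$;*

*(ii) $\sum_s\langle h,g_s\rangle^2=\|h\|_2^2$ for every Lipschitz $h:[0,T]\to\mathbb{R}$.*

## 5 THE PROOF IN ACTION

We use the Lorenz system to show that our argument does not rely implicitly on the $L^2$ convergence of $f\circ\widehat{\boldsymbol{x}}_k$. The third Lorenz equation has right-hand side $f(\boldsymbol{z})=z_1z_2-\theta z_3$. It appears in the experiments of Qian et al. (2022), but it is not globally Lipschitz. Corollary 1(b) covers it under the original assumption of $L^2$ convergence.

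Choose a nonnegative $b\in\mathcal{C}^1(\mathbb{R})$ supported in $[-T/2,T/2]$ with $\int b^3=1$. Put $e_k(t)=k^{1/3}b(k(t-T/2))$. A change of variables gives

$$\int_0^T e_k^q\,dt=k^{q/3-1}\int_{\mathbb{R}}b^q\,dt,\qquad q\ge1. \tag{3}$$

Thus $\|e_k\|_2\to0$ and $\|e_k^2\|_2\to\infty$. For a Lorenz trajectory $\boldsymbol{x}$, the estimates $\widehat{\boldsymbol{x}}_k=\boldsymbol{x}+(e_k,e_k,0)$ converge to $\boldsymbol{x}$ in $L^2$, so our argument yields Equation 2. Yet

$$\|f\circ\widehat{\boldsymbol{x}}_k-f\circ\boldsymbol{x}\|_2=\|e_k^2+(x_1+x_2)e_k\|_2\to\infty ,$$

so the intermediate claim of the original proof is false in this example.

## 6 DISCUSSION ON FAILURE MODES

Both examples below use $J=1$, $\boldsymbol{x}=0$, $f^*=0$ and the sine basis $g_s(t)=\sqrt{2/T}\sin(s\pi t/T)$.

**Faster growth.** Convergence in $L^2$ does not suffice for cubic candidates. Take $f(z)=z^3$ and $\widehat{\boldsymbol{x}}_k=e_k$. By Equation 3, $\|e_k\|_1\to0$, while $e_k^3$ has integral one and support shrinking to $T/2$. Hence $C_1(f,e_k,g_s)\to g_s(T/2)$. Since $g_s(T/2)^2=2/T$ for every odd $s$, the left side of Equation 2 is infinite. The right side is zero.

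**Order of limits.** The two limits cannot be exchanged. We adapt the oscillating example in Appendix A.4 of Qian et al. (2022), taking $f=0$ and $\widehat{\boldsymbol{x}}_k=(T/(k\pi))^2\dot g_k$. Then $\|\widehat{\boldsymbol{x}}_k\|_2=T/(k\pi)\to0$ and $C_1(f,\widehat{\boldsymbol{x}}_k,g_s)=\delta_{ks}$. Letting $S\to\infty$ first gives $1$, although the distance is zero.

**Reproducibility Statement.** Appendix A proves every result of Section 4.2. It uses no lemma or theorem from the works cited below.

## A THEORETICAL RESULTS: PROOF AND DISCUSSION

### A.1 Proof of the theorem

*Proof of Theorem 1.* Let $\lambda$ be a Lipschitz constant of $f$, let $r$ be the continuous function $(f-f^*)\circ\boldsymbol{x}$, and fix $g=g_s$. The function $f^*(\boldsymbol{x})g+x_j\dot g=\frac{d}{dt}(x_jg)$ has integral zero, because $g(0)=g(T)=0$. Subtracting it under the integral sign gives

$$C_j(f,\widehat{\boldsymbol{x}}_k,g)-\langle r,g\rangle=\int_0^T\Big[\big(f(\widehat{\boldsymbol{x}}_k)-f(\boldsymbol{x})\big)\,g+(\widehat{x}_{kj}-x_j)\,\dot g\Big]dt. \tag{4}$$

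The integrand has absolute value at most $M|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}|$, where $M=\max_{[0,T]}(\lambda|g|+|\dot g|)$. By Cauchy–Schwarz, the integral has absolute value at most $M\sqrt{T}\,\|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}\|_2\to0$. So the inner limit in Equation 2 is $\sum_{s=1}^S\langle r,g_s\rangle^2$. By Parseval's identity, this tends to $\|r\|_2^2=d_{\boldsymbol{x}}(f,f^*)^2$ as $S\to\infty$. $\square$

**Discussion.** For completeness, here is the textbook proof of Parseval's identity. For real $a_1,\dots,a_S$, orthonormality gives

$$\Big\|r-\sum_{s\le S}a_sg_s\Big\|_2^2=\|r\|_2^2-\sum_{s\le S}\langle r,g_s\rangle^2+\sum_{s\le S}\big(a_s-\langle r,g_s\rangle\big)^2 .$$

Minimizing over the $a_s$ shows that $\|r\|_2^2-\sum_{s\le S}\langle r,g_s\rangle^2$ is the squared distance from $r$ to the span of $g_1,\dots,g_S$. This distance tends to zero by density.

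### A.2 Weaker hypotheses

*Proof of Corollary 1.* The derivation of Equation 4 does not differentiate $\widehat{\boldsymbol{x}}_k$. It needs only that $\widehat{\boldsymbol{x}}_k$ and $f\circ\widehat{\boldsymbol{x}}_k$ be integrable, which is true in both cases. It remains to show that the right side of Equation 4 tends to zero.

In case (a), the pointwise estimate above bounds its absolute value by $M\|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}\|_1\to0$.

In case (b), $f(\boldsymbol{x}(t)+\boldsymbol{v})-f(\boldsymbol{x}(t))$ is a polynomial in $\boldsymbol{v}$ of degree at most $p$. It has no constant term, and its coefficients are bounded on $[0,T]$. Its absolute value is therefore at most a constant times $|\boldsymbol{v}|+|\boldsymbol{v}|^p$. Hence the right side of Equation 4 is bounded in absolute value by a constant, independent of $k$, times

$$\|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}\|_1+\|\widehat{\boldsymbol{x}}_k-\boldsymbol{x}\|_p^p .$$

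Both terms tend to zero, the first by Hölder's inequality. $\square$

### A.3 The remaining ingredients

*Proof of Proposition 1.* Let $u\in\mathcal{C}^2[0,T]$ and let $h$ be Lipschitz. Extend $\dot u$ and $h$ to Lipschitz functions on $\mathbb{R}$ by their endpoint values. Take $J=2$, $j=1$ and

$$\widehat{\boldsymbol{x}}_k(t)=\boldsymbol{x}(t)=(u(t),t),\qquad f^*(\boldsymbol{z})=\dot u(z_2),\qquad f(\boldsymbol{z})=\dot u(z_2)+h(z_2).$$

These choices are allowed in Theorem 1, and Equation 2 becomes

$$\sum_{s=1}^\infty\big(\langle h,g_s\rangle+\langle\dot u,g_s\rangle+\langle u,\dot g_s\rangle\big)^2=\|h\|_2^2 .$$

Setting $h=0$ gives (i), and setting $u=0$ gives (ii). $\square$
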